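# Exact Conditions for Resilient Consensus with Intermittent Communication and Multi-Hop Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when scalar double-integrator agents can reach consensus despite malicious agents and a switching network. The agents share a clock and observe, without noise, the states and messages of all agents within $k$ hops. A malicious agent may show any signal, but simultaneous observers see the same one. For an arbitrary set of switching patterns and adversary sets, we prove that a deterministic protocol achieves resilient consensus if and only if one combinatorial obstruction is absent.

This criterion gives exact thresholds. Consider two-hop sensing, at most $F$ malicious agents among $N\ge 3F+2$, and links that are up for a fraction $\delta$ of each time window. The vertex connectivity needed is $2F+1$ for $\delta\le 1/2$, $F+1$ for $1/2<\delta\le 3/4$, and $F$ for $\delta>3/4$. For every $k$, a time-averaged algebraic connectivity $\mu$ guarantees resilience at all network sizes exactly when $\mu>2F$ for $F$-total adversaries, and exactly when $\mu\ge 3F$ for $F$-local ones. The protocol attaining these thresholds exchanges full histories and is not efficient.

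## I. Introduction

Mobile robots lose links as they move, and a jammer can remove more of them. A compromised robot can exploit these outages: it shows one state to a neighbor, waits until that link is down, and shows a different state to another.

Bahrami and Jafarnejadsani [1] asked how much connectivity a team needs when deception and denial-of-service (DoS) attacks occur together. They measured connectivity only through time averages and gave each agent an observer fed by two-hop information. They proposed $(F+1)$-connectivity against $F$-total adversaries, $(F+1)$-robustness against $F$-local adversaries, and algebraic connectivity $\mu>2F$ as a certificate for both. Their detectability argument, however, uses the pooled measurements of all cooperative agents, which no single agent has. This paper answers their question exactly, over all deterministic distributed protocols.

**Related work.** On a fixed point-to-point network, consensus despite $F$ Byzantine agents requires $N>3F$ and connectivity $2F+1$ [2]–[4]. Less is needed when several agents hear the same transmission. Exact conditions for fixed, known networks are available for local broadcast [5], undirected hypergraphs [6], and directed hypergraphs [7]. The last of these is the closest precedent for our criterion.

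For arbitrarily switching networks without malicious agents, approximate consensus was characterized in [8]. With malicious agents, exact conditions are known for reliable communication [10], [11], and multi-hop leader-follower consensus was studied in [18]. Detection on fixed graphs was developed in [16], [17].

Trimming algorithms tolerate $F$-local adversaries on $(2F+1)$-robust graphs, also in time-varying form [12], [13]. This yields the certificate $\lambda_2>4F$ used for robot teams [14]. Gaucher et al. [15] showed that robust averaging can fail when the cooperative subgraph has $\lambda_2\le 2F$, in a model without multi-hop sensing where attackers send private messages.

**Statement of contributions.** In Section III we give a necessary and sufficient condition for resilient consensus. It covers every sensing radius, unknown switching, and any family of adversary sets. To our knowledge, no such criterion was available.

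In Section IV we derive the exact trade-off between connectivity, link availability, and sensing radius for $N\ge3F+2$. We also find the exact form of all four conditions of [1]. For two-hop sensing they are as follows.

| Adversary | Measure | Proposed in [1] | Exact threshold |
|---|---|---|---|
| $F$-total | connectivity, $\delta\le 1/2$ | $F+1$ | $2F+1$ |
| $F$-total | connectivity, $1/2<\delta\le 3/4$ | $F+1$ | $F+1$ |
| $F$-total | connectivity, $\delta>3/4$ | $F+1$ | $F$ |
| $F$-total | algebraic connectivity | $\mu>2F$ | $\mu>2F$ |
| $F$-local | robustness | $F+1$ | $2F+1$ |
| $F$-local | algebraic connectivity | $\mu>2F$ | $\mu\ge 3F$ |

In Section V we give one protocol that succeeds whenever any protocol does. It uses messages in addition to state measurements. The impossibility results hold with or without messages.

## II. Problem Formulation

### A. Preliminaries

**Notation.** Let $V=\{1,\dots,N\}$ with $N\ge2$, and let $F\ge1$ be an integer. The indicator vector of $S\subseteq V$ is $\mathbf 1_S$. A graph is $\rho$-robust if, of any two disjoint nonempty vertex sets, one contains a vertex with at least $\rho$ neighbors outside its own set.

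**Communication topology.** Time is divided into *windows* of length $T$. A *pattern* $\pi$ is a right-continuous map from $[0,T)$ to undirected graphs on $V$, with finitely many switches. The network follows one pattern in each window.

The *availability* $w_{ij}$ is the fraction of the window during which link $ij$ is present. The *union graph* consists of the links with $w_{ij}>0$. We write $w(S,S')=\sum_{i\in S,j\in S'}w_{ij}$. The Laplacian with weights $w_{ij}$ is $\bar{\mathsf L}$, and $\lambda_2(\pi)$ is its second smallest eigenvalue. Note that $\lambda_2(\pi)\le N$.

In [1], such averages are bounded on every interval of length $T$. Our positive results need the bounds only on windows. Our counterexamples are periodic, so they satisfy the bounds on every such interval.

Fix a sensing radius $k\in\{1,2,\dots,\infty\}$. Let $O^\pi_U(t)$ be the set of agents within $k$ hops of $U$ in $\pi(t)$, including $U$. Let $\Gamma^\pi_i(t)$ be the labeled subgraph of $\pi(t)$ formed by the paths of at most $k$ links that start at $i$.

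### B. System dynamics

Let $x_i=p_i-p_i^\star\in\mathbb R$ be the position of agent $i$ minus its formation offset. Then

$$\dot x_i=v_i,\qquad \dot v_i=u_i. \tag{1}$$

Each agent displays a signal $y_i=(x_i,v_i,\mathsf m_i)$. The message $\mathsf m_i$ is piecewise constant, and its values are finite nested lists of real numbers. At time $t$, agent $i$ observes $\Gamma_i(t)$ and the signals of all agents in it. As in [1], intermediate agents cannot alter these observations. For $k=2$ they include the two-hop information of [1].

A *protocol* gives each agent a deterministic causal rule that maps its initial state and observations to its message and a piecewise continuous input. We assume that every finite interconnection of such rules has a unique solution for all time, as is automatic for sampled-data rules. Observers, alarms, and isolation of neighbors can all be part of a protocol.

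### C. Adversary model

**Deception attacks.** A fixed, unknown set $A\subsetneq V$ of agents is *malicious*, and the others are *cooperative*. A malicious agent $j$ may apply any input and display any signal $y_j$. All agents observing $j$ at time $t$ see the same value $y_j(t)$. Proposition III.4 treats attackers that must display their true states.

**DoS attacks.** The adversary also chooses the patterns. A *scenario* is a pair $(\pi,A)$, and a *model* $\mathcal S$ is any set of scenarios. An execution is *admissible* if the pattern of each window, paired with $A$, belongs to $\mathcal S$. It is *periodic* if all windows have the same pattern.

A scenario is *$F$-total* if $|A|\le F$. It is *$F$-local* if each cooperative agent has at most $F$ malicious neighbors in the union graph.

### D. Problem statement

The agents know $V$, $T$, $\mathcal S$, and the time. The model $\mathcal S$ is *solvable* if some protocol has the following two properties in every admissible execution.

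- **Agreement.** $x_i-x_j\to0$ and $v_i\to0$ for all cooperative $i,j$.
- **Safety.** If the cooperative agents start at rest, their values $x_i(t)$ stay in the interval spanned by their initial values.

Some form of safety is needed, since otherwise every agent could simply drive to the origin. We say that a protocol has *bounded drift* if there is a constant $D$ such that cooperative agents that all start at rest at one value stay within distance $D$ of it. This is much weaker than safety.

## III. Indistinguishable Attacks and Solvability

**Definition III.1 (Split).** A *split* in $\mathcal S$ consists of three scenarios $(\pi_s,A_s)\in\mathcal S$, $s=0,1,2$, and two disjoint nonempty sets $U_s\subseteq V\setminus(A_0\cup A_s)$, $s=1,2$. With $O_s(t)=O^{\pi_0}_{U_s}(t)$, the following must hold for all $t\in[0,T)$ and $s=1,2$:

- **(S1)** $\Gamma_i^{\pi_0}(t)=\Gamma_i^{\pi_s}(t)$ for every $i\in U_s$;
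- **(S2)** $O_s(t)\subseteq U_s\cup A_0\cup A_s$;
- **(S3)** $O_1(t)\cap O_2(t)\subseteq A_1\cup A_2$.

The first two conditions let the group $U_s$ mistake scenario $0$ for scenario $s$. The third lets the adversary mislead both groups at once.

**Theorem III.2 (Exact solvability criterion).** *For every model $\mathcal S$ and every radius $k$, the following statements are equivalent.*

1. *$\mathcal S$ contains no split.*
2. *$\mathcal S$ is solvable.*
3. *Some protocol achieves agreement with bounded drift in all admissible periodic executions.*

*When they hold, Algorithm 1 solves $\mathcal S$, and the spread of its cooperative references at least halves every $N$ windows.*

*Proof.* See Appendix A. ∎

Thus a question about all protocols and all infinite switching signals is decided on a single window. Either safe consensus is achievable at an exponential rate, or every protocol that achieves agreement can be made to drift arbitrarily far.

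**Corollary III.3 (Knowledge of the topology).** *Against $F$-total adversaries, a set of patterns is solvable under arbitrary unknown switching if and only if each pattern is solvable when it is known in advance and repeated.*

*Proof.* In a split with $|A_s|\le F$, replace $\pi_1$ and $\pi_2$ by $\pi_0$. The result is a split that uses one pattern. Now apply Theorem III.2. ∎

The attackers in [1] can only inject control inputs. Arbitrarily short outages make them as effective as ours.

**Proposition III.4 (Attackers that display their true states).** *Take any split and any $\eta\in(0,1)$. Its patterns can be modified so that every availability is multiplied by $1-\eta$ and the following holds. Every protocol fails agreement or bounded drift on the three modified periodic scenarios, even if malicious agents obey (1) and display their true states. In the executions that exhibit the drift, all $N$ agents start at rest at one value.*

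*Proof.* See Appendix B. ∎

## IV. Network Resilience

### A. Vertex connectivity and link availability

For a graph $G$ and $\delta\in(0,1]$, let $\mathcal S(G,\delta)$ contain all $F$-total scenarios in which every link of $G$ has availability at least $\delta$. For $1\le\kappa<N$, let $\mathcal S(\kappa,\delta)$ be the union of these models over all $\kappa$-connected graphs $G$. Define

$$\ell=\sup\{j\in\mathbb N: j(1-\delta)<1\},\qquad r=\min\{k,\ell\}. \tag{2}$$

By the union bound, any $\ell$ or fewer links of $G$ are up simultaneously at some time in every window.

**Theorem IV.1 (Connectivity, availability, and sensing radius).** *Let $N\ge3F+2$.*

1. *$\mathcal S(\kappa,\delta)$ is solvable if and only if*
$$r\kappa>2F,\qquad\text{or}\qquad r\kappa=2F\ \text{ and }\ \ell\kappa>3F. \tag{3}$$
*Condition (3) is also sufficient for $N=3F+1$.*
2. *Let $\delta\le1/2$. For every $G$ and $k$, $\mathcal S(G,\delta)$ is solvable if and only if $G$ is $(2F+1)$-connected.*
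3. *Let $k$ be finite and $\delta>1-1/(2k)$. For every $G$, $\mathcal S(G,\delta)$ is solvable if and only if the $F$-total model on the static graph $G$ is.*

*Proof.* See Appendix C. ∎

For $k=2$, condition (3) gives the first three rows of the table. For $k=1$, the threshold is $2F+1$ when $\delta\le1/2$ and $2F$ when $\delta>1/2$. Statement 2 says that if each link can be jammed half of the time, then no sensing radius and no detector improves on the classical Byzantine bound, on any graph.

### B. Algebraic connectivity and robustness

The next two results place no lower bound on the availability of individual links.

**Theorem IV.2 ($F$-total adversaries).** *Fix any $k$. The model of all $F$-total scenarios with $\lambda_2(\pi)\ge\mu$ is solvable for every $N$ if and only if $\mu>2F$. If $\mu<2F$, it is unsolvable for all sufficiently large $N$.*

*Proof.* See Appendix E. ∎

The theorem includes the range $2F<N\le3F$, where point-to-point Byzantine consensus is impossible. In that range, the spectral bound forces enough simultaneous observations to limit what an attacker can hide.

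**Theorem IV.3 ($F$-local adversaries).** *Fix any $k$.*

1. *The model of all $F$-local scenarios with $\lambda_2(\pi)\ge\mu$ is solvable for every $N$ if and only if $\mu\ge3F$.*
2. *For an integer $\rho$, the model of all $F$-local scenarios with a $\rho$-robust union graph is solvable for every $N$ if and only if $\rho\ge2F+1$.*

*Proof.* See Appendix F. ∎

Sufficiency in statement 2 is the familiar trimming condition [12], [13]. What is new there is that multi-hop detection cannot lower it.

**Remark IV.4.** By Proposition III.4, our counterexamples also work with attackers that display their true states. For Theorem IV.1(1)–(2), this requires that $\delta$ is neither $1$ nor of the form $j/(j+1)$. For Theorem IV.2 it requires $\mu<2F$. Theorem IV.3 needs no further restriction.

## V. Resilient Cooperation

Each agent keeps a reference $z_i$ and updates it at the end of each *epoch* of $N$ windows. During an epoch it displays its history.

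A *run* $e$ of an epoch specifies a malicious set $A$, a sequence of $N$ patterns admissible with $A$, the cooperative references, and the malicious messages. These data determine every cooperative history. Let $J(e)$ be the interval spanned by the cooperative references in $e$.

**Algorithm 1 (agent $i$).** Set $z_i=x_i(0)$, fix $\alpha>0$, and at all times apply

$$u_i=-\alpha^2(x_i-z_i)-2\alpha v_i. \tag{4}$$

In each epoch:

1. Set $h_i^0=(i,z_i)$.
2. In window $q=0,\dots,N-1$, display the message $h_i^q$. Record $\Gamma_i(t)$ and all observed messages, with their senders, as functions of time within the window. Let $h_i^{q+1}$ be the pair formed by $h_i^q$ and this record.
3. Let $I_i=\bigcap_e J(e)$, where $e$ ranges over the runs in which $i$ is cooperative and has final history $h_i^N$.
4. Replace $z_i$ by the midpoint of $I_i$. If there is no such run, keep $z_i$.

The agent never decides who is malicious. It moves only to a value that is safe under every explanation of what it has seen. Taking a midpoint once per epoch follows the fault-free algorithm of [9].

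## VI. An Example

Take $F=1$ and the cycle $1$–$2$–$3$–$4$–$1$. The two links at agent $1$ are up during $[0.05T,0.5T)$, and the two links at agent $3$ are up during $[0.55T,T)$. This network is $(F+1)$-connected in the integral sense of [1]. Yet

$$U_1=\{1\},\quad U_2=\{3\},\quad A_0=\{2\},\quad A_1=A_2=\{4\}$$

is a split.

Against a safe protocol, the attack is simple. Agent $2$ moves during the outages, so that it rests at $0$ while agent $1$ watches and at $M$ while agent $3$ watches. Agent $1$ cannot rule out a team resting at $0$ with agent $4$ malicious. Agent $3$ cannot rule out the same situation at $M$. Neither may move.

If every link is instead up for $51\%$ of each window, Theorem IV.1 guarantees resilient consensus with two-hop sensing, however the outages are timed.

**Scalability and computational complexity.** Histories can grow exponentially within an epoch, and step 3 ranges over all runs. Algorithm 1 therefore establishes what is achievable, and we claim no bound on its computation. When $r\kappa>2F$ and $N>3F$, the layer count in Appendix C shows that the pairs of agents that observe each other in a window form a $(2F+1)$-connected graph. In that case the explicit flooding protocols of [10], [11], followed by a complete-network algorithm, can be used instead.

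## VII. Conclusions

Resilient consensus under intermittent communication is possible exactly when the model contains no split. In teams of at least $3F+2$ agents, two-hop information lowers the required connectivity from $2F+1$ to at most $F+1$ precisely when links are up more than half of the time. The certificate $\mu>2F$ is exact for $F$-total adversaries and must be raised to $\mu\ge3F$ for $F$-local ones. This paper does not treat measurement noise or efficient implementation.

## Appendix A: Proof of Theorem III.2

**1 ⇒ 2.** Fix an epoch of Algorithm 1 and let $e_0$ be the actual run. For $s=1,2$, let $e_s$ be any run used in step 3 by some cooperative agent. We claim that

$$J(e_1)\cap J(e_2)\ne\emptyset. \tag{5}$$

Suppose not, and let $A_s$ be the malicious set of $e_s$. Let $U_s^q$ be the set of agents that are cooperative in both $e_0$ and $e_s$ and have the same history $h^q$ in both. These sets are nonincreasing in $q$, and $U_s^N\neq\emptyset$. They also satisfy $U_1^0\cap U_2^0=\emptyset$, since the reference of a common member would lie in both intervals.

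Hence $|U_1^q|+|U_2^q|$ stays between $2$ and $N$. So there is a window $q\le N-1$ with $U_s^q=U_s^{q+1}=:U_s$ for both $s$. Let $\pi_0,\pi_1,\pi_2$ be the patterns of that window in the three runs. Each agent of $U_s$ makes the same record of this window in $e_0$ and $e_s$. We check the three conditions.

- (S1) holds because the record includes $\Gamma_i(t)$.
- Let $j\in O_s(t)\setminus(A_0\cup A_s)$. It displays its history $h_j^q$ in both $e_0$ and $e_s$. The records agree, so $j\in U_s$. This is (S2).
- Let $j\in O_1(t)\cap O_2(t)$ lie outside $A_1\cup A_2$. Its message at time $t$ in $e_0$ equals both its history in $e_1$ and its history in $e_2$. It therefore has the same reference in $e_1$ and $e_2$, which is impossible. This is (S3).

We have found a split, contrary to statement 1. This proves (5).

Pairwise intersecting compact intervals have a common point. So some $c$ belongs to $I_i$ for every cooperative $i$. Also $I_i\subseteq J(e_0)=:[a,b]$. Every new reference thus lies in $[(a+c)/2,(b+c)/2]$, a subinterval of $[a,b]$ of half its length.

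The references therefore converge exponentially to a common value. The stable loop (4) then gives agreement. If $v_i(0)=0$, then

$$x_i(t)=(1+\alpha t)e^{-\alpha t}x_i(0)+\int_0^t\alpha^2\tau e^{-\alpha\tau}z_i(t-\tau)\,d\tau .$$

The weights are nonnegative and sum to one, which gives safety.

**2 ⇒ 3.** Safety implies bounded drift with $D=0$.

**3 ⇒ 1.** We use an indistinguishability argument in the style of [4], [7]. Given a split, a protocol, and $M>0$, we construct three executions together. Execution $s$ repeats $\pi_s$ and has malicious set $A_s$. Write $(j,s)$ for the copy of agent $j$ in execution $s$.

Each cooperative copy runs an instance of the protocol. For $i\in U_s$, the copies $(i,0)$ and $(i,s)$ share one instance. All instances in execution $2$ start at rest at $M$, and all other instances start at rest at $0$. Since $U_1\cap U_2=\emptyset$, every instance in execution $1$ starts at $0$.

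At time $t$, tie $(j,0)$ to $(j,s)$ whenever $j\in O_s(t \bmod T)$. Each class of tied copies contains at most one instance, for the following two reasons.

- If tied copies $(j,0)$ and $(j,s)$ are both cooperative, then $j\in U_s$ by (S2), so they share an instance.
- If all three copies are tied, then $(j,1)$ and $(j,2)$ are not both cooperative, by (S3).

Let each malicious copy display the signal of the instance in its class. If the class has none, let it display position $0$, velocity $0$, and an empty message.

Tied copies now display equal signals. Together with (S1), this shows that each shared instance receives identical observations in its two executions. The interconnection is therefore well defined, and it yields three admissible periodic executions.

Take $i\in U_1$ and $j\in U_2$. Bounded drift in executions $1$ and $2$ gives $|x_i(t)|\le D$ and $|x_j(t)-M|\le D$. Both agents follow these same trajectories in execution $0$, where they are cooperative. For $M>2D$, agreement fails. ∎

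## Appendix B: Proof of Proposition III.4

Divide $[0,T)$ into intervals on which all three patterns are constant. In all three patterns, replace the first fraction $\eta$ of each interval by the edgeless graph. Conditions (S1)–(S3) persist, and every availability is multiplied by $1-\eta$.

Construct the three executions of Appendix A. Between consecutive outages the ties are constant, so each malicious copy displays a solution of (1). During an outage, no other agent observes it. By controllability of (1), it can use the outage to steer its true state to the value that it must display next. Time begins with an outage, so it may also start from any state. In particular, it may start at rest at $0$ in execution $1$ and at rest at $M$ in execution $2$. The cooperative trajectories are unchanged. ∎

## Appendix C: Proof of Theorem IV.1

We use the standard *layer count*. Let $G$ be $\kappa$-connected, and suppose that some vertex is at distance greater than $d$ from a nonempty set $U$. Then each of the first $d$ distance layers around $U$ is a vertex cut, and so has at least $\kappa$ vertices.

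**Sufficiency in statement 1.** Assume $N>3F$ and (3), and suppose that a split exists. Let $G$ be a $\kappa$-connected graph whose links have availability at least $\delta$ in $\pi_0$. Let $B_s$ be the ball of radius $r$ around $U_s$ in $G$. Every path of at most $r$ links is up at some time, so (S2) gives

$$B_s\setminus U_s\subseteq A_0\cup A_s. \tag{6}$$

If $B_1=B_2=V$, then the nonempty set $V\setminus(A_0\cup A_1\cup A_2)$ lies in $U_1\cap U_2$, which is impossible. So we may assume $B_1\ne V$. The layer count gives

$$r\kappa\le|B_1\setminus U_1|\le|A_0\cup A_1|\le2F .$$

This is a contradiction if $r\kappa>2F$.

It remains to treat $r\kappa=2F$ and $\ell\kappa>3F$. Equality holds above, so $A_0\subseteq B_1$, $|A_0|=F$, and $A_0\cap A_1=\emptyset$. Put $C=A_0\setminus A_2$.

If $C$ were empty, then $A_2=A_0$, and (6) would give $|B_2\setminus U_2|\le F<r\kappa$. The layer count would force $B_2=V$. Then $U_2=V\setminus A_0\supseteq U_1$, which is impossible.

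So choose $j\in C$ nearest to $U_2$, at distance $d$. By (6), the first $\min\{d-1,r\}$ layers around $U_2$ lie in $A_2$. Hence $\min\{d-1,r\}\,\kappa\le F<r\kappa$, which gives $d\le r$ and $(d-1)\kappa\le F$.

Agent $j$ is thus joined to $U_1$ and to $U_2$ by two paths with at most $k$ links each and at most $r+d$ links in total. Since $(r+d-1)\kappa\le3F<\ell\kappa$, we have $r+d\le\ell$. Both paths are therefore up at a common time. But $j\notin A_1\cup A_2$, which contradicts (S3).

**Necessity in statement 1.** Suppose that (3) fails, so $r\kappa\le2F$. We use a graph with layers $S_0,\dots,S_{n+1}$, where each layer is a clique and consecutive layers are completely joined. The inner layers have $\kappa$ vertices each, and the end layers are nonempty. Such a graph is $\kappa$-connected. In both cases below $n\kappa+2\le3F+2\le N$, so the graph exists. All three scenarios use the same pattern, so (S1) holds.

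*Case $\ell\kappa\le3F$.* Take $n=\ell$. Divide the window into $\ell+1$ equal slots. In slot $j=0,\dots,\ell$, remove the links between $S_j$ and $S_{j+1}$. Every link has availability at least $\ell/(\ell+1)\ge\delta$.

Let $U_1=S_0$ and $U_2=S_{\ell+1}$. They are never in the same component, so (S3) holds. Outside itself, $U_1$ observes only the union $P$ of the first $r$ inner layers. Likewise, $U_2$ observes only the union $Q$ of the last $r$ inner layers. Here $|P|=|Q|\le2F$ and $|P\cup Q|\le3F$.

- If $|P\setminus Q|\ge F$, choose $F$-element sets $A_1\subseteq P\setminus Q$ and $A_2\subseteq Q\setminus P$. Let $A_0$ be the rest of $P\cup Q$.
- Otherwise, choose $A_0\subseteq P\cap Q$ of size $\max\{0,|P|-F\}$. Let $A_1=P\setminus A_0$ and $A_2=Q\setminus A_0$.

Either way, all three sets have size at most $F$ and (S2) holds.

*Case $\ell\kappa>3F$.* Now $r=k$ and $k\kappa\le2F-1$. Take $n=k$ and $|S_0|=1$, and keep all links up. Partition the inner layers into $A_0$ and $A_1$ with $|A_0|\le F-1$ and $|A_1|\le F$. Put $U_1=S_0$, $A_2=A_0\cup S_0$, and $U_2=V\setminus A_2$. Then $O_1(t)=U_1\cup A_0\cup A_1=A_1\cup A_2$ and $U_2\cup A_2=V$. This gives (S2) and (S3).

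**Statement 2.** Sufficiency follows from statement 1. If $G$ is not $(2F+1)$-connected, partition $V$ into nonempty sets $U_1,U_2$ with no links between them and a set $S$ with $|S|\le2F$. Activate the links that touch $U_2$ in the second half of the window, and all other links in the first half. Then $U_1$ and $U_2$ are never in the same component. Write $S=A_0\cup A_1$ with $|A_0|,|A_1|\le F$, and put $A_2=A_1$. This is a split.

**Statement 3.** The static model is contained in $\mathcal S(G,\delta)$, which gives one direction. For the other, note that $\ell\ge2k$, so any two paths of $G$ with at most $k$ links each are up at a common time. Thus (S2) and (S3) for $\pi_0$ imply (S2) and (S3) for the static pattern. A split in $\mathcal S(G,\delta)$ therefore gives a split on the static graph. ∎

## Appendix D: Two Spectral Lemmas

The first lemma is a weighted form of Fiedler's deletion and cut bounds [19].

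**Lemma D.1.** *Let $\lambda_2(\pi)\ge\mu$ and $S\subseteq H\subseteq V$, with $H\neq\emptyset$. If $w(\{i\},V\setminus H)\le b$ for all $i\in H$, then*

$$w(S,H\setminus S)\ge(\mu-b)\frac{|S|\,|H\setminus S|}{|H|}.$$

*Proof.* The vector $\xi=\mathbf 1_S-\frac{|S|}{|H|}\mathbf 1_H$ has zero sum, and $\|\xi\|^2=|S||H\setminus S|/|H|$. Moreover, $\mu\|\xi\|^2\le\xi^\top\bar{\mathsf L}\xi\le w(S,H\setminus S)+b\|\xi\|^2$. ∎

**Lemma D.2.** *Partition $V$ into blocks, each of which is a singleton or has at least $n$ vertices. Let $G$ have Laplacian $\mathsf L$ and maximum degree $\Delta$. Suppose that $\xi^\top\mathsf L\xi\ge\lambda\|\xi\|^2$ for every zero-sum $\xi$ that is constant on blocks. Let $\pi$ equal $G$ for a fraction $1-\varepsilon$ of the window, and the disjoint union of cliques on the blocks for the rest, where $0<\varepsilon<1$. Then*

$$\lambda_2(\pi)\ge\min\{(1-\varepsilon)^2\lambda,\ \varepsilon n-2\Delta/\varepsilon\}.$$

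*Proof.* Write a zero-sum vector as an orthogonal sum $\xi+\zeta$, where $\xi$ is constant on blocks and $\zeta$ sums to zero on each block. The cliques contribute at least $\varepsilon n\|\zeta\|^2$ to the quadratic form of $\bar{\mathsf L}$. By Young's inequality and $\|\mathsf L\|\le2\Delta$,

$$(\xi+\zeta)^\top\mathsf L(\xi+\zeta)\ge(1-\varepsilon)\lambda\|\xi\|^2-(2\Delta/\varepsilon)\|\zeta\|^2 .$$

Multiply this by $1-\varepsilon$ and add the two contributions. ∎

## Appendix E: Proof of Theorem IV.2

**Sufficiency.** Let $\mu>2F$ and suppose that a split exists. All weights refer to $\pi_0$. Apply Lemma D.1 with $H=V\setminus(A_0\cup A_s)$, $S=U_s$, and $b=2F$. By (S2), $w(U_s,H\setminus U_s)=0$. Hence

$$U_s=V\setminus(A_0\cup A_s),\qquad s=1,2.$$

These two sets are disjoint, so $V=A_0\cup A_1\cup A_2$. The set $C=V\setminus(A_1\cup A_2)$ therefore lies in $A_0$. It is nonempty because $N\ge\mu>2F$.

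Write $c=|C|$ and $n_s=|U_s|$, and assume $n_1\ge n_2$. Let $b=N-c-n_1-n_2$. Since $V\setminus U_2=A_0\cup A_2$, we have $b+c+n_1\le2F$, and so $\mu-b>c+n_1$. Lemma D.1 with $H=C\cup U_1\cup U_2$ gives

$$w(C,U_1\cup U_2)>c\,\frac{(c+n_1)(n_1+n_2)}{c+n_1+n_2}\ge c\,n_1 .$$

By (S3), however, no agent of $C$ is ever adjacent to both $U_1$ and $U_2$ at once. It thus has at most $n_1$ neighbors in $U_1\cup U_2$ at every time. So $w(C,U_1\cup U_2)\le c\,n_1$, a contradiction.

**Necessity.** The static complete graph on $2F$ agents has $\lambda_2=2F$. Its two halves $U_1=A_2$ and $U_2=A_1$, with $A_0=\emptyset$, form a split. This covers every $\mu\le2F$.

For $\mu<2F$ and large $N$, let $G$ consist of a star with center $1$ and a set $S$ of $2F$ leaves, with all other agents isolated. Take the pattern of Lemma D.2 with blocks $\{1\}$ and $V\setminus\{1\}$. Its hypothesis holds with $\lambda=2FN/(N-1)$, $\Delta=2F$, and $n=N-1$. Choosing $\varepsilon$ small and then $N$ large gives $\lambda_2(\pi)>\mu$.

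Let $U_1=\{1\}$ and $U_2=V\setminus(S\cup\{1\})$. These sets are never in the same component. Divide $S$ into halves $A_0$ and $A_1$, and put $A_2=A_1$. This is a split. ∎

## Appendix F: Proof of Theorem IV.3

**Sufficiency.** Suppose that a split of $F$-local scenarios exists. By (S1), an agent $i\in U_s$ has the same neighbors under $\pi_0$ and $\pi_s$. It therefore has at most $F$ neighbors in $A_0$ and at most $F$ in $A_s$. By (S2), it has no other neighbors outside $U_s$. So the union graph of $\pi_0$ is not $(2F+1)$-robust, which proves sufficiency in statement 2.

Now let $\lambda_2(\pi_0)\ge3F$ and $H=V\setminus A_0$. Lemma D.1 with $b=F$ gives

$$F|U_s|\ge w(U_s,H\setminus U_s)\ge2F\,|U_s|\,\frac{|H\setminus U_s|}{|H|}.$$

Thus $|U_s|\ge|H|/2$ for both $s$, and $U_1,U_2$ are the two halves of $H$. The vector $\xi=\mathbf 1_{U_1}-\mathbf 1_{U_2}$ has zero sum, so

$$3F|H|\le\xi^\top\bar{\mathsf L}\xi=4w(U_1,U_2)+w(H,A_0)\le2F|H|+F|H| .$$

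Equality holds throughout, with three consequences.

- Each $i\in U_s$ has $F$ neighbors in the other half. They lie in $A_s$, so no neighbor of $i$ in $A_0$ belongs to $A_s$.
- Each $i\in H$ has exactly $F$ neighbors in $A_0$, and its links to them are always up.
- The vector $\xi$ minimizes the Rayleigh quotient among zero-sum vectors, so it is an eigenvector of $\bar{\mathsf L}$. For $j\in A_0$, row $j$ gives $w(\{j\},U_1)=w(\{j\},U_2)$.

Choose $j\in A_0$ adjacent to $U_1$. It is also adjacent to $U_2$, both links are always up, and $j\notin A_1\cup A_2$. This contradicts (S3).

**Necessity.** We refine the three-clique construction of [15] so that it withstands any sensing radius. Let $m\ge2F$ and $n=m^2$. Partition $V$ into sets $U_1,U_2,W$ of size $n$ and sets $X_1,X_2,Z$ of size $m$. Let $G$ consist of:

- an $F$-regular bipartite graph between $U_1$ and $U_2$;
- bipartite graphs on $(U_1,X_1)$, $(U_2,X_2)$, and $(W,Z)$, each with degree $F$ on the large side and degree $Fm$ on the small side.

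Define

$$A_0=X_1\cup X_2\cup W\cup Z,\qquad A_1=U_2\cup X_2\cup Z,\qquad A_2=U_1\cup X_1\cup Z .$$

The patterns are those of Lemma D.2, all with the graph $G$. The blocks of $\pi_0$ are $U_1,U_2,A_0$. For $s=1,2$, the blocks of $\pi_s$ are $U_s$, $X_s\cup W$, and $A_s$.

*The scenarios are $F$-local.* Each malicious set is a block, so only links of $G$ join it to cooperative agents. In scenario $0$, each agent of $U_s$ has $F$ malicious neighbors, all in $X_s$. In scenario $s\in\{1,2\}$, each agent of $U_s\cup W$ has $F$ malicious neighbors, and the agents of $X_s$ have none.

*They form a split.* The set $U_s$ is a block of both $\pi_0$ and $\pi_s$, which gives (S1). We have $U_s\cup A_0\cup A_s=V$, which gives (S2). Finally, $A_1\cup A_2=V\setminus W$, and under $\pi_0$ no agent of $W$ is ever connected to $U_1$ or $U_2$. This gives (S3).

*Their algebraic connectivity approaches $3F$.* In each pattern, any two blocks are joined by exactly $Fn$ links of $G$, and block sizes lie between $n$ and $n+3m$. Let a zero-sum vector $\xi$ take the values $a_1,a_2,a_3$ on the blocks, and let $\bar a=(a_1+a_2+a_3)/3$. Then

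$$\xi^\top\mathsf L\xi=3Fn\sum_j(a_j-\bar a)^2\ge\frac{3Fn}{n+3m}\|\xi-\bar a\mathbf 1_V\|^2\ge\frac{3Fm}{m+3}\|\xi\|^2 .$$

The maximum degree of $G$ is $Fm$, so Lemma D.2 yields

$$\lambda_2(\pi_s)\ge\min\Big\{(1-\varepsilon)^2\frac{3Fm}{m+3},\ \varepsilon m^2-\frac{2Fm}{\varepsilon}\Big\}.$$

For any $\mu<3F$, this exceeds $\mu$ when $\varepsilon$ is small and $m$ is then taken large. This completes statement 1.

*Their union graphs are $2F$-robust.* Suppose that two disjoint nonempty sets contain no vertex with $2F$ or more neighbors outside its own set. Blocks are cliques, so each set misses fewer than $2F$ vertices of any block that it meets. Since $n\ge4F$, no block meets both sets. There are three blocks, so one of the sets lies within a single block.

Every block has at least $m\ge2F$ vertices with $2F$ or more neighbors in other blocks. These are all vertices of a block $U_s$, the vertices of $X_1$ in $A_0$, those of $X_s$ in $X_s\cup W$, and those of $Z$ in $A_1$ or $A_2$. The set contains one of these vertices, a contradiction. This completes statement 2. ∎
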